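# Minimax Regret Against Almost Every Class of Expert Sequences under Partial Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction with $M\ge3$ experts over $T$ rounds when an adversary controls both the losses and the way they are revealed. Against a class of $e^W$ expert sequences, Gokcesu and Gokcesu obtain regret $O((MW)^{1/3}T^{2/3})$. We show that this rate is tight for the worst class but can be polynomially loose for almost every class. For $\log M\le W\le T/(64M)$, all but a vanishing fraction of classes have minimax regret
$$\Theta\big((M\log M)^{1/3}T^{2/3}+\sqrt{MWT}\big),$$
with universal constants, even though the adversary knows the class. Thus the complexity of the class does not enter the $T^{2/3}$ term. No class of well separated sequences has a smaller rate. We also determine the transition between the two rates when a fraction of the symbols of a worst-case class is resampled. The upper bounds need no knowledge of the observation probabilities or the loss range.

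## I. Introduction

In online learning, a sequential decision maker is judged by its regret against a competition class [1]. Under partial monitoring, the actions that reveal information may differ from those with small loss. Information then has a price, and the regret can grow as $T^{2/3}$ instead of $\sqrt T$ [2].

This price is well studied for fixed competitors. Alon et al. [3] identified the feedback graphs with $T^{2/3}$ regret, and Esposito et al. [4] extended the classification to random observations. For richer competitors, the known rates multiply $T^{2/3}$ by the cube root of a complexity. Wen, Han and Zhou [5] give such rates for contextual problems with weakly observable graphs, together with a lower bound on designed context sequences. Balagopalan et al. [6] obtain the optimal dependence on $T$ efficiently in contextual partial monitoring. Bounds that exploit the structure of a given class are known in the $\sqrt T$ regime, for example when the experts are similar [7] or few of them ever lead [8].

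Gokcesu and Gokcesu [9] allow an arbitrary class of expert sequences and adversarial observation probabilities. For complexity $W$, they prove the bound $O((MW)^{1/3}T^{2/3})$ and infer its optimality from the lower bound for fixed competitors. We ask how far this bound can be improved once the class is given.

A class of near duplicates is trivially easy, so the question concerns classes whose members differ in a constant fraction of the rounds. With full feedback, all such classes have regret $\Theta(\sqrt{WT})$. In the model of [9], we show that their regrets fill the whole range between
$$\sqrt{MWT}+(M\log M)^{1/3}T^{2/3}\quad\text{and}\quad (MW)^{1/3}T^{2/3}$$
for $W\ge\log M$. Almost every class lies at the lower end. For fixed $M$ and $W=T^{1/3}$, the exponent falls from $7/9$ to $2/3$. For larger $W$, the rate is $\sqrt{MWT}$, the classical guarantee under ordinary bandit feedback [10]. To our knowledge, no improvement on the product form was known for these classes, even with a fixed feedback graph.

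The reason is list decodability. Exploration is expensive only when some sequence performs much better than uniform selection. In a random class, no choice of losses lets many sequences do so at once. A short list of candidates can therefore be found cheaply, and the $T^{2/3}$ price is paid only to choose within it.

Several ingredients are borrowed. Spending an accumulated lead in phases follows Even-Dar et al. [11]. Admitting experts during the game is a standard device [8], [12]. Our list estimates are average-radius arguments from coding theory [13], [14]. The lower bounds combine costly revealing actions [2], [3] with Fano's method, as in label efficient prediction [15]. Random perturbations are also known to reduce the need for exploration in linear contextual bandits [16]. Here, however, the losses are chosen after the entire perturbation is known.

## II. Problem Description

At each round $t\le T$, the adversary chooses losses $l_t\in[0,1]^M$ and observation probabilities $\mathcal P_t$. The learner selects an expert $i_t\in[M]=\{1,\dots,M\}$ and incurs $l_{t,i_t}$. It observes $l_{t,m}$ with probability $\mathcal P_t(m,i_t)$. As in [9], we require
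$$\sum_{m'}\mathcal P_t(m,m')=1\qquad\text{for all }t,m.\tag{1}$$

A competition class $\mathcal C$ is a list of $N\ge2$ sequences $S^n=[s^n_1,\dots,s^n_T]\in[M]^T$, known to both players. We define
$$R_n\triangleq\sum_{t=1}^T(l_{t,i_t}-l_{t,s^n_t}),\qquad 
\mathcal R(\mathcal C)\triangleq\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \max_n\mathbb E[R_n].$$
Our upper bounds allow $l_t$ and $\mathcal P_t$ to depend on the past, with $\mathcal P_t$ hidden. Our lower bounds use oblivious adversaries that announce every $\mathcal P_t$ in advance.

We set $W\triangleq\log N$, with natural logarithms, and assume throughout that
$$M\ge3,\qquad T\ge64MW.$$
For smaller $T$, the bound of [9] is no better than linear. The symbols $c,C$ and $O(\cdot)$ refer to positive universal constants unless stated otherwise.

**Remark 1.** With one equivalence class per sequence and a uniform prior, the complexity in [9] is $2\log N$. No design makes it smaller than $\log N$ for all of $N$ distinct sequences, because their prior weights sum to at most one.

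A class is *separated* if any two members differ in at least $T/4$ rounds. For $\sigma\in[0,1]$, the *$\sigma$-perturbation* of a base class replaces each symbol, independently with probability $\sigma$, by a uniform element of $[M]$. The case $\sigma=1$ is a uniformly random class. The perturbation takes place before the game.

The rates of interest are $F_0\triangleq(MW)^{1/3}T^{2/3}$ and, for $\sigma>0$,
$$F_\sigma\triangleq\min\left\{F_0,\ \sqrt{\frac{MWT}{\sigma}}+\Big(M\log\frac M\sigma\Big)^{1/3}T^{2/3}\right\}.\tag{2}$$

## III. The Framework

Let $u$ be the uniform distribution on $[M]$, and let $e^n_t$ be the point mass at $s^n_t$. Our framework takes a number $\sigma\in(0,1]$ and distributions $\mu^n_t\ge\sigma u$ (entrywise), which we call *anchors*. One may always take $\sigma=1$ and $\mu^n_t=u$. For a perturbed class, $\mu^n_t$ will be the law of $s^n_t$. The *list size* at level $a$ is
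$$\mathcal L(a)\triangleq\max_{l_1,\dots,l_T\in[0,1]^M}\#\Big\{n:\sum_{t=1}^T\langle\mu^n_t-e^n_t,l_t\rangle\ge a\Big\}.\tag{3}$$

To draw from a distribution $q_t\ge\epsilon u$, the learner *explores* with probability $\epsilon$ by drawing from $u$. Otherwise it draws from $(q_t-\epsilon u)/(1-\epsilon)$. With $B=M/\epsilon$, it forms
$$\phi_{t,m}=B\,l_{t,m}\,\mathbf 1\{\text{the learner explores and observes }l_{t,m}\}.$$
By (1), the indicator has probability exactly $1/B$. Hence
$$\phi_t\in[0,B]^M,\qquad\mathbb E_t[\phi_t]=l_t,\tag{4}$$
where $\mathbb E_t$ conditions on the past and on $l_t,\mathcal P_t$.

The game is divided into epochs $k=0,\dots,k_*$, with thresholds $a_k=2^ka_0$. Epoch $k$ has parameters $\gamma_k,\alpha_k,\eta_k$, and it uses $\epsilon_k=\sigma\gamma_k$ and $B_k=M/\epsilon_k$. All weights, flags and running sums are reset when an epoch begins. The epoch proceeds as follows.

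1. **Baseline.** The distribution $b_t$ is the exponentially weighted average of the anchors $\mu^n_t$. It uses a uniform prior, rate $\alpha_k$ and losses $\langle\mu^n_t,\phi_t\rangle$. Note that $b_t\ge\sigma u$.

2. **Flags.** Sequence $n$ is *flagged* after the first round at which the running sum of $\langle b_t-e^n_t,\phi_t\rangle$ reaches $a_k$. It is *inherited* if it was flagged in epoch $k-1$. Nothing is inherited in epoch $0$.

3. **Slots.** There are slots $j=1,\dots,N+1$. An empty slot recommends $b_t$, and a slot holding $n$ recommends $e^n_t$. Slot $1$ stays empty. The inherited sequences occupy slots $2,3,\dots$ from the start. Any other sequence takes the next free slot once it is flagged. The distribution $p_t$ is the exponentially weighted average of the recommendations, with rate $\eta_k$ and prior proportional to $j^{-2}$. Each slot is charged the inner product of its recommendation with $\phi_t$.

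4. **Selection.** The learner draws from
$$q_t=\begin{cases}\gamma_kb_t+(1-\gamma_k)p_t,&k<k_*,\\ \epsilon_ku+(1-\epsilon_k)p_t,&k=k_*.\end{cases}$$
In both cases, $q_t\ge\epsilon_ku$.

5. **Termination.** An epoch $k<k_*$ ends once the running sum of $\langle b_t-p_t,\phi_t\rangle$ reaches $10a_k$. Epoch $k_*$ lasts until the game ends.

Later epochs notice a good sequence later. The lead collected in the preceding epoch will pay for this delay.

## IV. Algorithm Design and Regret Bounds

We first set the parameters. We then bound the regret of one epoch, the number of flags and the list size, in that order.

### A. Preliminaries

Let $a_0=15\sqrt{MWT/\sigma}$, and let $k_*$ be the least $k\ge0$ with $a_k\ge\sigma T$. If $a_0>T$, the learner simply selects uniformly in every round, with regret at most $a_0$. In the analysis we may therefore assume $a_0\le T$, so that $a_k\le2T$ for all $k\le k_*$. We define
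$$H_k=\min\Big\{W,\ \log\Big(2+\frac T{a_k}\mathcal L(a_k/8)\Big)\Big\},\qquad x_k=\frac{MT}{\sigma a_k^2},$$
$$\gamma_k=\max\{100x_kW,\ (x_kH_k)^{1/3}\},\qquad\alpha_k=\sqrt{\frac W{B_kT}},\qquad\eta_k=\sqrt{\frac{H_k}{B_kT}}.$$

**Proposition 1.** *We have $\gamma_k\le1/2$ and*
$$\sqrt{WB_kT}\le\frac{a_k}{10},\qquad WB_k\le\frac T{25},\qquad B_k\le\sqrt{H_kB_kT}\le\gamma_ka_k.\tag{5}$$

*Proof.* Since $x_kW\le1/225$ and $\log2\le H_k\le W$, we get $\gamma_k\le1/2$. The identity $B_kT=x_ka_k^2/\gamma_k$ and the two lower bounds on $\gamma_k$ give the first and last inequalities in (5). The first inequality and $a_k\le2T$ give $WB_k\le T/25$. This implies $B_k\le H_kT$, which is the remaining claim. ∎

We use the following form of the standard exponential weights inequality [1].

**Lemma 1.** *Let $\bar f_t$ be the exponentially weighted average of distributions $f_{t,j}$, with prior $w_j$, rate $\eta$ and losses $\langle f_{t,j},\phi_t\rangle$, where $\phi_t\in[0,B]^M$. Over any initial segment of rounds and for every $j$,*
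$$\sum_t\langle\bar f_t-f_{t,j},\phi_t\rangle\le\frac{\log(1/w_j)}\eta+\frac{\eta B}2\sum_t\langle\bar f_t,\phi_t\rangle.$$

*Proof.* For $y\in[0,B]$, we have $e^{-\eta y}\le1-\eta y+\eta^2By/2$. Hence the logarithm of the total weight changes by at most $(-\eta+\eta^2B/2)\langle\bar f_t,\phi_t\rangle$ in round $t$. Its final value is at least $\log w_j-\eta\sum_t\langle f_{t,j},\phi_t\rangle$. ∎

This already recovers the rate of [9].

**Proposition 2.** *Every class satisfies $\mathcal R(\mathcal C)\le\frac52F_0$.*

*Proof.* Take $\epsilon=(MW/T)^{1/3}$ and $B=M/\epsilon$. Average the $e^n_t$ with a uniform prior and rate $\sqrt{W/(BT)}$, and mix in $u$ with weight $\epsilon$. By Lemma 1 and (4), the expected regret is at most $\epsilon T+\frac32\sqrt{WBT}=\frac52F_0$. ∎

### B. Analysis of an Epoch

Fix a competitor $n$. Let $\mathcal T_k$ be the set of rounds in epoch $k$, and let $J_k$ be one plus the number of slots occupied at its end. If the epoch never starts, set $\mathcal T_k=\emptyset$ and $J_k=1$. We define
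$$\hat R_k=\sum_{t\in\mathcal T_k}\langle q_t-e^n_t,\phi_t\rangle,\qquad
\Gamma_k=\frac{\log(2J_k^2)}{\eta_k}+\frac{\eta_kB_k}2\sum_{t\in\mathcal T_k}\langle p_t,\phi_t\rangle.$$
Let $U_k=1$ if epoch $k$ starts and $n$ is not inherited in it, and let $U_k=0$ otherwise.

**Lemma 2.** *For every realization and every $k<k_*$,*
$$\hat R_k\le11\gamma_ka_k+\Gamma_k+2a_kU_k-2a_{k+1}U_{k+1}.\tag{6}$$
*For $k=k_*$,*
$$\hat R_k\le\epsilon_k\sum_{t\in\mathcal T_k}\langle u,\phi_t\rangle+\Gamma_k+2a_kU_k.\tag{7}$$

*Proof.* Both claims are trivial if the epoch never starts. Otherwise, we compare the estimated loss of $n$ with that of a slot.

- If $n$ is inherited, its slot has the same loss as $n$.
- If $n$ is not inherited but is flagged, its slot follows $b_t$ through the flagging round and follows $n$ afterwards. The excess loss is at most $a_k+B_k\le2a_k$.
- If $n$ is neither inherited nor flagged, the excess loss of slot $1$ is less than $a_k$.

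Each of these slots has prior weight at least $1/(2J_k^2)$. Lemma 1 therefore gives
$$\sum_{t\in\mathcal T_k}\langle p_t-e^n_t,\phi_t\rangle\le\Gamma_k+2a_kU_k.\tag{8}$$
Since $\phi_t\ge0$, this implies (7).

For $k<k_*$, let $G=\sum_{t\in\mathcal T_k}\langle b_t-p_t,\phi_t\rangle$. The termination rule gives $G\le10a_k+B_k\le11a_k$. Now $\hat R_k$ equals $\gamma_kG$ plus the left side of (8), which proves (6) when $U_{k+1}=0$.

When $U_{k+1}=1$, we have $G\ge10a_k$, and $n$ was not flagged in epoch $k$. Thus
$$\hat R_k=\sum_{t\in\mathcal T_k}\langle b_t-e^n_t,\phi_t\rangle-(1-\gamma_k)G\le a_k-5a_k=-2a_{k+1}.$$
The other terms in (6) are nonnegative. ∎

### C. Bounding the Number of Flags

To control $\Gamma_k$, we show that estimation errors create very few flags.

**Lemma 3.** *The expected number of sequences flagged in epoch $k$ is at most $2+(5T/a_k)\mathcal L(a_k/4)$.*

*Proof.* We condition on the history at the start of the epoch and drop the index $k$. Whether a round belongs to the epoch is determined before that round. We split the running sum that defines the flag of $n$ as
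$$\sum_t\langle b_t-\mu^n_t,\phi_t\rangle+\sum_t\xi^n_t+\sum_t\langle\mu^n_t-e^n_t,l_t\rangle,\tag{9}$$
where $\xi^n_t=\langle\mu^n_t-e^n_t,\phi_t-l_t\rangle$.

*First sum.* The variable $Y_t=\langle b_t,\phi_t\rangle$ lies in $[0,B]$ and has conditional mean at most one. Hence $\mathbb E_te^{Y_t/B}\le e^{2/B}$. Markov's inequality and (5) give
$$\Pr\Big(\sum_{t\in\mathcal T}Y_t>3T\Big)\le e^{-T/B}\le\frac1N.$$
Outside this event, Lemma 1 bounds the first sum by $\frac52\sqrt{WBT}\le a/4$, for all $n$ and at all times in the epoch.

*Second sum.* We have $\mathbb E_t\xi^n_t=0$ and $|\xi^n_t|\le2B$. Also,
$$\mathbb E_t(\xi^n_t)^2\le\mathbb E_t\big[\langle\mu^n_t,\phi_t\rangle^2+\langle e^n_t,\phi_t\rangle^2\big]\le2B.$$
By (5), $2\alpha B\le1$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ then gives $\mathbb E_te^{\alpha\xi^n_t}\le e^{2\alpha^2B}$. By the maximal inequality for nonnegative supermartingales, the second sum ever reaches $3W/\alpha$ with probability at most $e^{2W-3W}=1/N$. Moreover, $3W/\alpha\le3a/10$.

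These exceptional events contribute at most two flags in expectation. For every other flagged sequence, the third sum in (9) is at least $9a/20$ when the flag is raised.

*Third sum.* Round the elapsed length of the epoch down to a multiple of $\lceil a/5\rceil$. This removes fewer than $a/5$ terms, each at most one, so the sum remains at least $a/4$. There are at most $5T/a$ positive multiples. For each of them, at most $\mathcal L(a/4)$ sequences have such a sum, by (3) applied with the losses outside that segment set to zero. ∎

### D. Expected Regret Bound

Combining the last two lemmas gives a bound for every class.

**Theorem 1.** *For any class and any anchors, the algorithm satisfies*
$$\max_n\mathbb E[R_n]\le25a_0+23\sum_{k=0}^{k_*}\Big(\frac{MTa_kH_k}\sigma\Big)^{1/3}.$$

*Proof.* Lemma 3 for epochs $k-1$ and $k$ gives $\mathbb E[J_k]\le5+15(T/a_k)\mathcal L(a_k/8)$. Since also $J_k\le N+1$, we have $\mathbb E[J_k]\le15e^{H_k}$. By Jensen's inequality,
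$$\mathbb E[\log(2J_k^2)]\le\log450+2H_k\le11H_k.$$
With (4) and (5), this yields $\mathbb E[\Gamma_k]\le12\sqrt{H_kB_kT}\le12\gamma_ka_k$.

The first term in (7) has expectation at most $\gamma_{k_*}\sigma T\le\gamma_{k_*}a_{k_*}$. The terms involving $U_k$ telescope. Hence, by (4),
$$\mathbb E[R_n]=\sum_k\mathbb E[\hat R_k]\le2a_0+23\sum_k\gamma_ka_k.\tag{10}$$
Finally, $\sum_k100x_kWa_k\le200MWT/(\sigma a_0)\le a_0$, and $a_k(x_kH_k)^{1/3}=(MTa_kH_k/\sigma)^{1/3}$. ∎

The sum simplifies when the lists have polynomial size.

**Corollary 1.** *If $\mathcal L(a)\le MT^2/a^2$ for all $a\ge a_*$, then*
$$\mathcal R(\mathcal C)\le C\left[\sqrt{\frac{MWT}\sigma}+\Big(M\log\frac M\sigma\Big)^{1/3}T^{2/3}+\Big(\frac{MWTa_*}\sigma\Big)^{1/3}\right].$$

*Proof.* If $k_*=0$, the only summand in Theorem 1 is at most $a_0$. Suppose $k_*\ge1$. For the terms with $a_k<8a_*$, we use $H_k\le W$. The resulting geometric sum is $O((MWTa_*/\sigma)^{1/3})$.

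For the other terms, write $k=k_*-j$. Then $2^{-j}\sigma T\le a_k<2^{1-j}\sigma T$, and
$$H_k\le\log(2+64M8^j/\sigma^3)=O\big((j+1)\log(M/\sigma)\big).$$
The claim follows because $\sum_j(2^{-j}(j+1))^{1/3}$ converges. ∎

### E. Bounding $\mathcal L$

We now verify the condition of Corollary 1 for perturbed classes. The estimate is uniform over the losses, which is why the adversary may know the class.

**Lemma 4.** *Let $\mathcal C$ be the $\sigma$-perturbation of any base class, with $\sigma>0$, and let $\mu^n_t$ be the law of $s^n_t$. With probability at least $1-2e^{-T^{1/3}}$,*
$$\mathcal L(a)\le\frac{MT^2}{a^2}\qquad\text{for all }a\ge a_*\triangleq\sqrt{2T(W+T^{1/3})}.$$

*Proof.* For a set $I$ of $K$ indices, let
$$\Phi_I=\frac12\sum_{t=1}^T\Big\|\sum_{n\in I}(\mu^n_t-e^n_t)\Big\|_1.$$
Each inner vector is a sum of $K$ independent centered vectors, and its expected squared Euclidean norm is at most $K$. Hence $\mathbb E[\Phi_I]\le\frac T2\sqrt{MK}$.

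Changing one of the $KT$ symbols changes $\Phi_I$ by at most one. McDiarmid's inequality gives
$$\Pr\Big(\Phi_I>\frac T2\sqrt{MK}+\frac{Ka_*}2\Big)\le e^{-Ka_*^2/(2T)}=N^{-K}e^{-KT^{1/3}}.$$
Summed over all nonempty $I$, these probabilities are at most $2e^{-T^{1/3}}$.

Suppose none of these events occurs, and let $I$ be a nonempty set counted in (3). The coordinates of each inner vector sum to zero, so $Ka\le\Phi_I$. For $a\ge a_*$, we get $Ka\le T\sqrt{MK}$, which is the claim. ∎

The argument behind the Johnson bound [14] gives a deterministic counterpart.

**Corollary 2.** *If any two members of $\mathcal C$ agree in at most $(1+\rho)T/M$ rounds, where $\rho>0$, then $\mathcal R(\mathcal C)\le C(F_1+\rho^{1/6}F_0)$.*

*Proof.* Take $\sigma=1$ and $\mu^n_t=u$. The vectors $v^n=(u-e^n_t)_{t\le T}$ satisfy $\|v^n\|_2^2\le T$ and $\langle v^n,v^{n'}\rangle\le\rho T/M$ for $n\ne n'$.

Suppose $K\ge1$ sequences are counted in (3). Subtracting $1/2$ from every loss and applying the Cauchy–Schwarz inequality gives
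$$(Ka)^2\le\frac{MT}4\Big(KT+\frac{K^2\rho T}M\Big).$$
Thus $K\le MT^2/a^2$ whenever $a\ge\sqrt\rho\,T$. We apply Corollary 1 with $a_*=\sqrt\rho\,T$ and take the minimum with Proposition 2. ∎

### F. The Normalized Regret

The bound in [9] needs no knowledge of the loss range. A standard clipping and restarting argument gives our bounds the same property.

**Proposition 3.** *Suppose an algorithm guarantees $\max_n\mathbb E[R_n]\le\bar R$ against adaptive losses in $[0,1]$ and always explores with probability at least $M/\bar R$. Then there is an algorithm with $\max_n\mathbb E[R_n]\le13D\bar R$ whenever the losses lie in an unknown interval of length $D$. Its selections are invariant under increasing affine maps of the losses.*

*Proof.* Select uniformly until some loss is observed, and call its value $\psi$, breaking ties by index. This costs at most $DM\le D\bar R$ in expectation.

Then maintain a radius $r$, initially zero. While $r=0$, select uniformly. While $r>0$, run the given algorithm on the losses clipped to $[\psi-r,\psi+r]$ and rescaled to $[0,1]$. Whenever an observed loss falls outside this interval, set $r$ to twice the largest distance from $\psi$ observed in that round. Start a fresh copy in the next round, treating its earlier losses as zero. This procedure is affine invariant.

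Padding the losses of each copy with zeros shows that its conditional expected regret on the clipped losses is at most $2r\bar R$. The positive radii at least double and never exceed $2D$. The copies therefore contribute at most $8D\bar R$ in total.

Let $y_t=\max_m|l_{t,m}-\psi|$. Clipping changes the regret of round $t$ only if $y_t>r$, and then by at most $2y_t$. Consider such rounds with $y_t\in(2^{-j-1}D,2^{-j}D]$. In each of them, the maximizing loss is observed with probability at least $1/\bar R$. After that, $r>2^{-j}D$ and no such round occurs again. Their expected number is at most $\bar R$, so summing over $j\ge0$ adds at most $4D\bar R$. ∎

The exploration condition holds in Theorem 1 because $B_k\le\gamma_ka_k$ is at most the right side of (10). It holds in Proposition 2 because $M/\epsilon\le F_0$.

## V. Lower Bounds and Minimax Regret

### A. A General Lower Bound

The following construction applies even when the competitors themselves sometimes select the revealing experts.

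**Lemma 5.** *Consider $K\ge2$ members of $\mathcal C$, a set $\mathcal A$ of rounds, and sets $\mathcal V_t\subseteq[M]$ with $|\mathcal V_t|\ge M/6$ for $t\in\mathcal A$. Let $\theta\ge(M\log K/T)^{1/3}$. Suppose that*

1. *any two of these members differ in at least $T/4$ rounds of $\mathcal A$;*
2. *the average over these members of $\#\{t\in\mathcal A:s^n_t\in\mathcal V_t\}$ is at most $\theta T$.*

*Then*
$$\mathcal R(\mathcal C)\ge\frac1{1536}\sqrt{\frac{MT\log K}\theta}.$$

*Proof.* Set
$$\Delta=\frac1{24}\sqrt{\frac{M\log K}{\theta T}},\qquad\kappa=\frac\Delta{64\theta}.$$
The condition on $\theta$ gives $\Delta\le\min\{\theta,1\}/24$, so $\kappa\le1/1536$.

Draw a hidden index $Z$ uniformly from the $K$ members. Given $Z$, the losses in the rounds $t\in\mathcal A$ are independent Bernoulli variables with means
$$\frac12+\kappa\mathbf 1\{m\in\mathcal V_t\}-\Delta\mathbf 1\{m=s^Z_t\}\in\Big[\frac14,\frac34\Big].$$
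In these rounds, losses are revealed independently with $\mathcal P_t(m,m')=\mathbf 1\{m'\in\mathcal V_t\}/|\mathcal V_t|$. In the other rounds, all losses are $1/2$ and $\mathcal P_t\equiv1/M$.

Fix a learner. Let $X$ be the expected number of rounds in $\mathcal A$ with $i_t\in\mathcal V_t$, and let $Y$ be the expected number with $i_t\ne s^Z_t$. By condition 2,
$$\mathbb E[R_Z]\ge\Delta Y+\kappa(X-\theta T).\tag{11}$$
If $X\ge2\theta T$, this is at least $\Delta T/64$.

Suppose $X<2\theta T$. Let $Q$ be the joint law of $Z$ and the learner's selections and observations. Let $Q_0$ be the same law with the $\Delta$ term removed from the means. Under $Q_0$, the selections are independent of $Z$.

Write $\mathrm{kl}$ for the Bernoulli relative entropy. For the means above, $\mathrm{kl}(y-\Delta,y)\le\Delta^2/(y(1-y))\le6\Delta^2$. Only observations of $s^Z_t$ contribute to the chain rule, so
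$$\mathrm{KL}(Q\|Q_0)\le6\Delta^2\cdot\frac6M\cdot X<\frac18\log K.\tag{12}$$

Let $E$ be the event that the selections differ from $S^Z$ in fewer than $T/8$ rounds of $\mathcal A$. By condition 1, at most one member is that close to any given selection sequence. Hence $Q_0(E)\le1/K$. If $Q(E)\ge3/4$, data processing would give
$$\mathrm{KL}(Q\|Q_0)\ge\mathrm{kl}(3/4,1/K)\ge\tfrac16\log K.$$
The last inequality holds because $\mathrm{kl}(3/4,1/2)>0.13$, while $\mathrm{kl}(3/4,1/K)\ge\frac34\log K-0.57$ for $K\ge3$. This contradicts (12).

Therefore $Y\ge T/32$, and (11) is again at least $\Delta T/64$. Some fixed realization of $Z$ and the losses attains at least this average. ∎

### B. Separated and Perturbed Classes

For $\sigma>0$, let
$$K_\sigma=\min\big\{N,\ \max\{2,\lfloor M/(16\sigma)\rfloor\}\big\}.$$
Treating $M/\sigma\le64$ and $M/\sigma>64$ separately gives
$$\log K_\sigma\ge\tfrac16\min\{W,\log(M/\sigma)\}.\tag{13}$$

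We first show that no separated class is easier than $F_1$.

**Lemma 6.** *Every separated class satisfies $\mathcal R(\mathcal C)\ge cF_1$.*

*Proof.* We apply Lemma 5 twice with $\mathcal A=[T]$. The whole class, with $\mathcal V_t=[M]$ and $\theta=1$, gives $c\sqrt{MWT}$.

Next, take $K_1$ members and let $\mathcal V_t$ consist of the experts that none of them selects at $t$. Then $|\mathcal V_t|\ge M/3$. The smallest permitted $\theta$ gives $c(M\log K_1)^{1/3}T^{2/3}$. By (13), the larger of the two bounds is at least a constant multiple of $F_1$. ∎

Next, we construct hard base classes for every perturbation level.

**Lemma 7.** *For every $\sigma\in[0,1]$, there is a base class whose $\sigma$-perturbation $\mathcal C$ is separated and satisfies $\mathcal R(\mathcal C)\ge cF_\sigma$, with probability at least $1-e^{-T/48}-e^{-T^{1/3}}$.*

*Proof.* Draw the base symbols independently and uniformly from $\{1,2\}$. By averaging, it suffices to prove the claim with this additional randomness. The perturbed symbols are then i.i.d., and two of them agree with probability at most $1/2$. By Hoeffding's inequality, separation fails with probability at most $\frac12N^2e^{-T/8}$.

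*First bound.* Let $\theta=2\max\{\sigma,(MW/T)^{1/3}\}$. The number of symbols outside $\{1,2\}$ is binomial with mean at most $\theta NT/2$. By the Chernoff bound, it exceeds $\theta NT$ with probability at most $e^{-\theta NT/6}\le e^{-T^{1/3}}$. Outside these two failure events, Lemma 5 with $\mathcal A=[T]$ and $\mathcal V_t=\{3,\dots,M\}$ gives
$$\mathcal R(\mathcal C)\ge c\min\big\{F_0,\sqrt{MWT/\sigma}\big\}.\tag{14}$$
For $\sigma=0$, the minimum is $F_0$ and we are done.

*Second bound.* For $\sigma>0$, take the first $K=K_\sigma$ members. Let $\mathcal V_t$ consist of the experts that none of them selects, and set $\mathcal A=\{t:|\mathcal V_t|\ge M/6\}$.

If $K=2$, every round belongs to $\mathcal A$. Otherwise $K\sigma\le M/16$, so the expected number of their symbols outside $\{1,2\}$ in a round is at most $(M-2)/16$. A round outside $\mathcal A$ needs more than $5M/6-2\ge(M-2)/2$ such symbols. Hence $\Pr(t\notin\mathcal A)\le1/8$.

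For a fixed pair of members, the event that $t\in\mathcal A$ and the pair differs at $t$ thus has probability at least $3/8$. These events are independent across rounds. By Hoeffding's inequality, condition 1 of Lemma 5 fails with probability at most $\frac12N^2e^{-T/32}$. The average in condition 2 is zero. The smallest permitted $\theta$ and (13) give
$$\mathcal R(\mathcal C)\ge c\min\big\{F_0,(M\log(M/\sigma))^{1/3}T^{2/3}\big\}.\tag{15}$$

Together, (14) and (15) give the claimed rate. Since $W\le T/192$, the two Hoeffding failure probabilities sum to at most $e^{-T/48}$. ∎

### C. Minimax Regret

We can now state the main result. Let $\delta_T=e^{-T/48}+3e^{-T^{1/3}}$, which is below $1/10$ under our assumptions.

**Theorem 2.** *There are universal constants $c,C>0$ such that the following hold for all $M\ge3$, $N\ge2$, $T\ge64M\log N$ and $\sigma\in[0,1]$.*

1. *Every separated class satisfies $cF_1\le\mathcal R(\mathcal C)\le CF_0$.*
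2. *The $\sigma$-perturbation of any base class satisfies $\mathcal R(\mathcal C)\le CF_\sigma$ with probability at least $1-\delta_T$.*
3. *For some base class, the $\sigma$-perturbation is separated and satisfies $cF_\sigma\le\mathcal R(\mathcal C)\le CF_\sigma$, with probability at least $1-\delta_T$.*

*The upper bounds also hold for the normalized regret when the loss range is unknown.*

*Proof.* Part 1 is Lemma 6 with Proposition 2.

For part 2, Proposition 2 gives the first entry of the minimum in (2) and covers $\sigma=0$. Lemma 4 and Corollary 1 give the second entry, because
$$(MWTa_*/\sigma)^{1/3}\le\sqrt{MWT/\sigma}+a_*,\qquad a_*\le\sqrt{2WT}+\sqrt2\,T^{2/3}.$$
The failure probability is at most $2e^{-T^{1/3}}$. Adding Lemma 7 gives part 3. The last statement is Proposition 3. ∎

At $\sigma=0$, part 3 proves that the bound of [9] is optimal in the worst case, jointly in $M$, $W$ and $T$. Since $F_\sigma$ is continuous in $\sigma$, every order between $F_1$ and $F_0$ is the minimax regret of some separated class. At $\sigma=1$, the base class plays no role and we obtain the typical rate.

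**Corollary 3.** *All but a fraction $\delta_T$ of the classes of $N$ sequences satisfy*
$$\mathcal R(\mathcal C)=\Theta\Big(\sqrt{MT\log N}+\big(M\log\min\{M,N\}\big)^{1/3}T^{2/3}\Big).$$

*Proof.* Since $\sqrt{MWT}\le F_0$, this expression is within a factor of two of $F_1$. ∎

**Remark 2.** A sharper analysis of the algorithm in [9], as tuned there, cannot give this rate. On the losses $l_{t,m}=\mathbf 1\{m\ne s^1_t\}$, its uniform mixing alone costs $\Omega(F_0)$, for every class.

A polynomial improvement also holds for explicit classes.

**Example 1.** Fix an odd prime $M$, let $T$ be a large power of $M$, and index the rounds by the field $\mathbb F_T$. Take the sequences $x\mapsto\mathrm{Tr}(f(x))\in\mathbb F_M$, where $f$ ranges over the $\mathbb F_T$-span of the monomials $x^j$ with $1\le j\le d$ and $M\nmid j$. Then $W=(d-\lfloor d/M\rfloor)\log T$.

Weil's bound [17, Theorem 5.38] states that
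$$\Big|\sum_xe^{2\pi i\,\mathrm{Tr}(g(x))/M}\Big|\le(\deg g-1)\sqrt T$$
when $\deg g$ is positive and prime to $M$. Applied to the nonzero multiples of $f-f'$, it shows that two members agree in at most $T/M+d\sqrt T$ rounds.

For $d=\lceil T^{1/6}/\log T\rceil$, we have $W=\Theta(T^{1/6})$ and $\rho=O(T^{-1/3})$. Corollary 2 and Lemma 6 give $\mathcal R(\mathcal C)=\Theta(T^{2/3})$, whereas $F_0=\Theta(T^{13/18})$. Here the constants depend on $M$.

Finally, the additive rate does not rely on time-varying feedback. A feedback graph is *weakly observable* if every vertex has an incoming edge, but some vertex has neither a self-loop nor incoming edges from all other vertices [3].

**Corollary 4.** *Fix a weakly observable graph on the $M$ experts, and let $N\ge M$. With probability tending to one as $T\to\infty$, a uniformly random class has minimax regret $\Theta(T^{2/3}+\sqrt{T\log N})$ under this graph. The constants depend only on $M$.*

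*Proof.* Keep each observation of $m$ with probability one over its in-degree. The resulting feedback satisfies (1), so Corollary 3 gives the upper bound.

The class is separated with probability tending to one. Repeat the proof of Lemma 5 with full feedback, $K=N$, $\mathcal A=[T]$, $\kappa=0$ and $\Delta=\frac1{24}\sqrt{W/T}$. The divergence is at most $6\Delta^2T<W/8$, so the regret is $\Omega(\sqrt{WT})$.

With probability tending to one, there are also $T'\ge M^{-M}T/2$ rounds in which $s^n_t=n$ for every $n\le M$. Set all losses to zero in the other rounds. The class then contains every fixed expert of a $T'$-round game. By [3, Theorem 7], that game has minimax regret at least $\frac1{150}(\log M)^{-2/3}(T')^{2/3}$ for any weakly observable graph. ∎

## VI. Conclusion

Under partial bandit feedback, the size of a separated competition class determines its minimax regret only up to the range from $F_1$ to $F_0$. The bound of [9] is the upper end, almost every class lies at the lower end, and resampling symbols with probability $\sigma$ moves the worst case along the curve $F_\sigma$. These rates are tight up to universal constants and are attainable with an unknown loss range. Our algorithm uses the horizon and keeps one weight per sequence, and we do not claim that Theorem 1 is tight for each individual class.
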